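# Convexification of Learning from Constraints Within a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** When labels are variables, the regularized empirical risk has a tightest convex extension whose values are NP-hard to compute. Shcherbatyi and Andres obtain efficient extensions by splitting the objective into one summand per sample. We ask how much such a split must lose, and whether any efficient method loses less. We answer both questions for $n$ samples, smooth losses and L2 regularization of fixed strength, comparing relaxation gaps pointwise on the label cube. The even split of the regularizer loses a factor of order $n$ in the worst case, and so does the best split into quadratics. A non-quadratic split, constructed in polynomial time for any given point, loses only $O(\log n)$. Under the Gap Exponential Time Hypothesis, no polynomial-time method loses $o(\log n)$. Every constant factor is NP-hard to achieve, and for the Hinge loss so is every finite factor.

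## 1 Introduction

We consider the learning problem of Shcherbatyi and Andres (2016) with L2 regularization. Its data are a set $S$ of $n$ samples, features $x_s\in\mathbb R^m$, a set $Y\subseteq\{0,1\}^S$ of feasible labelings, a constant $C>0$ and convex losses $l_0,l_1:\mathbb R\to\mathbb R_0^+$. The task is to minimize, over $\mathbb R^m\times Y$,

$$\phi(\theta,y)=\tfrac12\|\theta\|^2+\frac Cn\sum_{s\in S}l_{y_s}(\langle x_s,\theta\rangle).\tag{1}$$

A *convex extension* of $\phi$ is a convex function on $\mathbb R^m\times\operatorname{conv}Y$ that agrees with $\phi$ on $\mathbb R^m\times Y$. The largest one, $\phi^{**}$, is called the *tightest*. It is NP-hard to evaluate. Shcherbatyi and Andres therefore consider *decompositions*

$$\phi(\theta,y)=c(\theta)+\frac1n\sum_{s\in S}d_s(\theta,y_s)\tag{2}$$

with $c$, $d_s(\cdot,0)$ and $d_s(\cdot,1)$ convex and non-negative. Each decomposition defines the convex extension

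$$\phi_d(\theta,y)=c(\theta)+\frac1n\sum_{s\in S}d_s^{**}(\theta,y_s).\tag{3}$$

They work out the *even split*, in which $c=0$ and every $d_s$ contains $\frac12\|\theta\|^2$. They leave the trade-off between tightness and cost to future work.

The class (2) is much larger than the even split, because the regularizer can be cut into arbitrary convex pieces. How close to $\phi^{**}$ can a well-chosen decomposition come? Can an efficient method outside the class come closer?

To measure this, let $\bar\phi(\theta,y)$ be (1) with $l_{y_s}$ replaced by $(1-y_s)l_0+y_sl_1$. This is the expected objective value if $\theta$ is kept and $y$ is rounded at random without bias. The *gap* of a convex extension $\phi'$ is

$$\Gamma[\phi']=\bar\phi-\phi'\ \ge\ \Gamma^{**}:=\bar\phi-\phi^{**}\ \ge\ 0.$$

We say that $\phi'$ has *ratio* $\rho$ at a point if $\Gamma[\phi']\le\rho\,\Gamma^{**}$ there.

A loss is *smooth* if $l_0'$ and $l_1'$ are $\eta$-Lipschitz (Tab. 1). We then set $\kappa=1+\eta C\max_s\|x_s\|^2$. For fixed $C$ and bounded features, $\kappa$ is a constant.

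Unless stated otherwise, $Y=\{0,1\}^S$. This covers semi-supervised learning, since fixing labels restricts $y$ to a face of the cube. Our extensions remain valid for every $Y$, but their ratios refer to the cube.

*Table 1: Loss functions*

| Loss | $l_1(r)=l_0(-r)$ | $\eta$ |
|---|---|---|
| Logistic | $\log(1+e^{-r})$ | $1/4$ |
| Squared Hinge | $\max\{0,1-r\}^2$ | $2$ |
| Hinge | $\max\{0,1-r\}$ | not smooth |

### 1.1 Contribution

We show that, for smooth losses and bounded $\kappa$, the best ratio attainable in polynomial time has order $\log n$, and that the class (2) attains it. The lower bound assumes the Gap Exponential Time Hypothesis (Gap-ETH).

In Section 3, we relate $\Gamma^{**}$ to the largest variance of a vector sum over all couplings of the labels.

In Section 4, we show that fixed decompositions and quadratic decompositions have worst-case ratio $\Omega(n)$. We then construct, for any given point, a decomposition with ratio $O(\kappa\log n)$. For the logistic loss, we also give one efficient extension with this ratio at all points.

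In Section 5, we prove the matching lower bound for all polynomial-time methods. We also show that a logarithmic ratio is out of reach for the Hinge loss and under multi-class constraints.

## 2 Related Work

### 2.1 Convex Extensions

Comparing relaxations by ratios of gaps follows Luedtke et al. (2012). For bilinear functions, Boland et al. (2017) show that the McCormick relaxation has worst-case ratio $\Theta(\sqrt n)$, with the worst case at half-integral points. In our problem, half-integral points are easy, and the difficulty comes from coordinates of different magnitudes.

Frangioni and Gentile (2007) and Zheng et al. (2014) use semidefinite programming to choose a split of an objective into quadratic summands. The combination of semidefinite and McCormick constraints in Section 4.3 is standard (Anstreicher, 2009). Our contribution there is its ratio.

### 2.2 Learning with Variable Labels

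Convex relaxations for semi-supervised, unsupervised and weakly supervised classification are due to De Bie and Cristianini (2006), Li et al. (2009) and Joulin and Bach (2012), among others. Piccialli et al. (2024) use semidefinite bounds in an exact algorithm. We know of no bound on the ratio for these relaxations.

### 2.3 Approximation of Quadratic Problems

The maximum of a positive semidefinite form over sign vectors can be approximated within $\pi/2$ (Nesterov, 1998), and any better constant is NP-hard (Briët et al., 2017). This settles the variance problem of Section 3 at the centre of the cube. We determine its approximability on the whole cube, where no constant is possible. The logarithm that arises is different from that of Charikar and Wirth (2004), which is caused by indefinite forms. The variance problem is a multi-marginal transport problem with two-point marginals. For general marginals, NP-hardness is due to Altschuler and Boix-Adserà (2022).

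Our reduction follows the scheme of Guruswami et al. (2012) and Briët et al. (2017), in which a linear test separates basis vectors from vectors with no large entry. Their starting point, smooth label cover, is too large for a logarithmic bound, and we replace it by Lemma 4. That lemma uses parallel repetition (Raz, 1998), decoding by Fourier sampling (Håstad, 2001), and unordered tuples of clauses as in birthday repetition (Aaronson et al., 2014; Manurangsi and Raghavendra, 2017).

## 3 Tightest Convex Extensions

All proofs are in the appendix. For any $Y$,

$$\phi^{**}(\theta,y)=\inf\ \mathbb E\,\phi(\theta+H,Z),\tag{4}$$

where $(H,Z)$ ranges over finitely supported random variables in $\mathbb R^m\times Y$ with $\mathbb EH=0$ and $\mathbb EZ=y$. Indeed, the right-hand side is the largest convex minorant of $\phi$. It extends $\phi$ because $y\in Y$ forces $Z=y$ and $\phi(\cdot,y)$ is convex.

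**Definition 1.** For vectors $a=(a_s)_{s\in S}$ and $y\in\operatorname{conv}Y$, the *maximum variance* is

$$V(a,y)=\max\Big\{\mathbb E\,\Big\|\sum_s(Z_s-y_s)a_s\Big\|^2\ \Big|\ Z\in Y\text{ random},\ \mathbb EZ=y\Big\}.$$

**Lemma 1.** *For any $Y$, any smooth loss and any point $(\theta,y)$, let*

$$a_s=\tfrac Cn\,(l_0'-l_1')(\langle x_s,\theta\rangle)\,x_s.\tag{5}$$

*Then $V(a,y)/(2\kappa)\le\Gamma^{**}(\theta,y)\le V(a,y)/2$.*

On the cube, we group the samples by their distance from integrality. Let $p_s=\min\{y_s,1-y_s\}$. For $j\ge1$, the $j$-th *level* is

$$S_j=\{s\in S\mid a_s\ne0,\ 2^{-j-1}<p_s\le2^{-j}\}.$$

**Lemma 2.** *There are weights $\tau_s>0$ for $s\in\bigcup_jS_j$ and a number $T\le64\,V(a,y)$ such that*

$$\sum_{s\in S_j}\frac{a_sa_s^\top}{\tau_s}\preceq I\ \text{ for all }j,\qquad\sum_sp_s\tau_s\le T,\qquad p_s\tau_s\ge\frac T{2n}.\tag{6}$$

*For rational $a$ and $y$, they can be computed in polynomial time.*

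The first condition says that the curvature of the regularizer suffices for any one level. There can be $n$ levels, however, and they must share it.

## 4 Efficient Convex Extensions

### 4.1 Instructive Examples

A good decomposition must depend on the point, and it cannot be quadratic in general.

**Lemma 3.** *(a) For every smooth loss, the even split has ratio $\kappa n$ at all points.*

*For the logistic loss, $m=C=1$ and $S=\{1,\dots,n\}$, the following hold.*

*(b) If all $x_s=1$, every decomposition has a point at which $\Gamma[\phi_d]\ge\frac45n\,\Gamma^{**}>0$.*

*(c) If $x_s=2^{s-n}$, every decomposition of the form $d_s(\theta,b)=\frac12q_s\theta^2+l_b(x_s\theta)$ has $\Gamma[\phi_d]\ge\frac15n\,\Gamma^{**}>0$ at $\theta=0$, $y_s=4^{-s}$.*

### 4.2 Smooth Losses

Fix a point $(\theta,y)$, the vectors (5) and the weights of Lemma 2. We give each sample a piece of the regularizer that is flat near $\theta$, curved in a shell around $\theta$, and of linear growth outside the shell. Different levels use shells of different radii. At any parameter, only $O(\log n)$ levels then compete for curvature.

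Let $L=13\lceil\log_22n\rceil$ and

$$\chi(r)=\begin{cases}0&0\le r\le1\\ \frac12(r-1)^2&1\le r\le2\\ r-\frac32&r\ge2,\end{cases}\qquad\quad\|h\|_s^2=\frac{\langle a_s,h\rangle^2}{\tau_s^2}+\frac{\|h\|^2}{n\tau_s}.$$

Set $g_s(h)=2L\tau_s\,\chi\big(\|h\|_s/(2L)\big)$ if $s$ belongs to a level, and $g_s=0$ otherwise. For $\vartheta\in\mathbb R^m$, define

$$\begin{aligned}\omega_s(\vartheta)&=g_s(\vartheta-\theta)-g_s(-\theta)-\langle\nabla g_s(-\theta),\vartheta\rangle,\\ c(\vartheta)&=\tfrac14\|\vartheta\|^2-\textstyle\sum_s\omega_s(\vartheta),\\ d_s(\vartheta,b)&=\tfrac14\|\vartheta\|^2+n\,\omega_s(\vartheta)+C\,l_b(\langle x_s,\vartheta\rangle).\end{aligned}\tag{7}$$

**Theorem 1.** *For every smooth loss and every point $(\theta,y)$, the functions (7) form a decomposition of the class (2). Its extension $\phi_d$ has ratio $384\,\kappa L=O(\kappa\log 2n)$ at $(\theta,y)$.*

*For the logistic and the squared Hinge loss and rational data, the decomposition can be constructed in polynomial time. Its extension can be evaluated at any rational point in time polynomial in the input size and the number of bits of accuracy.*

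We note three features of this result.

- The ratio depends neither on $m$ nor on how close $y$ is to the boundary of the cube.
- Although $\phi_d$ is tuned to one point, it is a convex extension on the whole domain. So is the maximum of several such extensions, which can therefore be added one at a time, like cuts.
- Moving $c$ into the summands cannot decrease $\phi_d$, so the theorem also holds with $c=0$. Among decompositions with $c=0$, the even split can thus be far from the tightest.

### 4.3 Logistic Loss

For the logistic loss, $a_s=Cx_s/n$ does not depend on $\theta$. Let $\mathcal M(y)$ be the set of symmetric matrices $M$ with

$$M\succeq yy^\top,\qquad M_{ss}=y_s,\qquad\max\{0,y_s+y_t-1\}\le M_{st}\le\min\{y_s,y_t\}.$$

Define, by a semidefinite program,

$$V^\circ(a,y)=\max_{M\in\mathcal M(y)}\sum_{s,t}\langle a_s,a_t\rangle(M_{st}-y_sy_t).$$

**Theorem 2.** *For all $a$ and $y$, we have $V\le V^\circ\le256\log_2(2n)\,V$. For the logistic loss, $\bar\phi-\frac12V^\circ$ is a convex extension with ratio $256\,\kappa\log_2(2n)$ at all points.*

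## 5 Limits of Efficient Convex Extensions

An algorithm *achieves ratio* $\rho(n)$ if, given an instance and a point, it outputs a number between $\Gamma^{**}$ and $\rho(n)\Gamma^{**}$. Our reductions tolerate an exponentially small additive error. They therefore apply to every convex extension that can be constructed and evaluated in polynomial time, whether or not it depends on the point.

*Gap-3SAT* is the following problem, for a constant $\varepsilon>0$. Given $N$ clauses, each on three distinct variables, decide whether all can be satisfied (a *yes-instance*) or at most $(1-\varepsilon)N$ can be (a *no-instance*). It is NP-hard for some $\varepsilon$ (Arora et al., 1998). Gap-ETH asserts that, for some $\varepsilon$, it requires time $2^{\Omega(N)}$ (Dinur, 2016; Manurangsi and Raghavendra, 2017).

### 5.1 Smooth Losses

**Theorem 3.** *Consider the logistic or the squared Hinge loss with $C=1$, $\|x_s\|\le1$ and $\theta=0$. No polynomial-time algorithm achieves*

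*(a) a constant ratio, unless P = NP;*

*(b) ratio $(\log n)^{1-\zeta}$ for some $\zeta>0$, unless NP has quasi-polynomial-time algorithms;*

*(c) a ratio $o(\log n)$, unless Gap-ETH fails.*

The reduction has two steps and a parameter $k\in\mathbb N$. Let $R=\binom{N+k}k2^k$. Let $\mathbb F$ be the field with $8^k$ elements, identified as a set with $\{0,1\}^{3k}$.

**Lemma 4.** *There is $\gamma=\gamma(\varepsilon)\in(0,1]$ with the following property. From an instance of Gap-3SAT, one can construct in time $R^{O(1)}$ a finite set $\mathcal V$, a rational distribution $\mu$ on it, and rational linear maps $F_v:\mathbb R^{m'}\to\mathbb R^{\mathbb F}$ for $v\in\mathcal V$, such that:*

*(i) $\mathbb E_{v\sim\mu}\|F_vf\|^2\le\|f\|^2$ for all $f$.*

*(ii) For a yes-instance, there is $f$ with $\|f\|\le2$ such that every $F_vf$ is a standard basis vector $e_{\beta(v)}$.*

*(iii) For a no-instance, $\mathbb E_{v\sim\mu}\|F_vf\|_\infty\le\delta\|f\|$ for all $f$, where $\delta=2^{-\gamma k/2}$.*

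The second step builds $J$ levels. A basis vector lets all levels move together, so their standard deviations add. Without large entries, only their variances add, up to a constant factor.

**Lemma 5.** *Let $J=\lfloor\gamma k/4\rfloor\ge1$. In time $R^{O(1)}$, one can construct rational $a$ and $y$ such that $V(a,y)\ge J^2/16$ for a yes-instance and $V(a,y)\le64J$ for a no-instance.*

**Corollary 1.** *The maximum variance on the cube can be approximated in polynomial time within $O(\log n)$. Under Gap-ETH, it cannot be approximated in polynomial time within $o(\log n)$.*

### 5.2 Hinge Loss and Multi-Class Constraints

Neither smoothness nor the comparison on the cube can be dropped from Theorem 1.

**Theorem 4.** *(a) For the Hinge loss, it is NP-hard to decide whether $\Gamma^{**}(\theta,y)>0$. Hence no finite ratio is achievable in polynomial time, unless P = NP.*

*(b) Let $S=A\times B$, and let $Y$ consist of the characteristic functions of maps from $A$ to $B$. For the losses and parameters of Theorem 3, no ratio $n^{o(1)}$ is achievable in polynomial time, unless Gap-ETH fails.*

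## 6 Conclusion

For smooth losses and bounded $\kappa$, one summand per sample suffices to attain the best order of ratio available in polynomial time, assuming Gap-ETH. This order is $\log n$, compared with $n$ for the even split. The result concerns pointwise gaps, not the optimal value of (1). We have not optimized the constants or the dependence on $\kappa$. It remains open whether decompositions of constant ratio exist if the time to find them is unrestricted.

## Appendix A: Proofs

Throughout, $W=\sum_s(Z_s-y_s)a_s$. The gap of $\phi_d$ is the average of the gaps of the functions $d_s^{**}$, and (4) applies to each $d_s$.

### A.1 Proof of Lemma 1

The gradient of $\phi(\cdot,Z)$ at $\theta$ equals $-W$ plus a vector that does not depend on $Z$. Each $\phi(\cdot,Z)$ is 1-strongly convex with a $\kappa$-Lipschitz gradient. Since $\mathbb EH=0$ and $\mathbb E\phi(\theta,Z)=\bar\phi(\theta,y)$,

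$$\mathbb E\big[\langle W,H\rangle-\tfrac\kappa2\|H\|^2\big]\le\bar\phi(\theta,y)-\mathbb E\phi(\theta+H,Z)\le\mathbb E\big[\langle W,H\rangle-\tfrac12\|H\|^2\big].$$

The right-hand side is at most $\frac12\mathbb E\|W\|^2$. For $H=W/\kappa$, the left-hand side is $\mathbb E\|W\|^2/(2\kappa)$. Now use (4). ∎

### A.2 Proof of Lemma 2

Replacing $(Z_s,y_s,a_s)$ by $(1-Z_s,1-y_s,-a_s)$ changes neither $W$ nor (6). We may thus assume $y_s=p_s$.

Fix a non-empty level $S_j$ with Gram matrix $K$. Let $q=2^{-j}$ and $m_j=\max_{\epsilon\in\{\pm1\}^{S_j}}\epsilon^\top K\epsilon$. Nesterov's theorem, in dual form, states that

$$\min\Big\{\sum_{s\in S_j}\tau_s\ \Big|\ \operatorname{diag}\tau\succeq K\Big\}\le\frac\pi2\,m_j.$$

Solving this program approximately gives rational weights with $\operatorname{diag}\tau\succeq K$ and $\sum_{S_j}\tau_s\le2m_j$. The matrix inequality is equivalent to the first condition of (6).

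One of the two sign classes $P$ of an optimal $\epsilon$ satisfies $\|\sum_Pa_s\|^2\ge m_j/4$. Take an event $E$ of probability $q/(1+q)$. For $s\in P$, draw $Z_s$ with mean $p_s+\frac12$ on $E$ and with mean $p_s-\frac q2$ otherwise. Both numbers lie in $[0,1]$, and $\mathbb EZ_s=p_s$. Draw the other labels of the level independently of $E$.

Conditioning on $E$ shows that the variance of this level's part of $W$ is at least

$$\frac q4\Big\|\sum_Pa_s\Big\|^2\ge\frac{qm_j}{16}\ge\frac1{32}\sum_{s\in S_j}p_s\tau_s.$$

Drawing the levels independently gives $T_0:=\sum_sp_s\tau_s\le32V$. Finally, increase each $\tau_s$ by $T_0/(np_s)$ and put $T=2T_0$. ∎

### A.3 Proof of Lemma 3

(a) By Lemma 1 for a single sample, $d_s^{**}$ has gap at most $\frac12y_s(1-y_s)\|na_s\|^2$. Independent labels show that $V\ge\sum_sy_s(1-y_s)\|a_s\|^2$. Hence $\Gamma[\phi_d]\le nV/2\le\kappa n\Gamma^{**}$.

In (b) and (c), $\kappa=5/4$, and $\Gamma^{**}>0$ at the points considered by Lemma 1.

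(b) Changing one label in (2) shows that $d_s(\theta,1)=d_s(\theta,0)-\theta$. Let $h=1/(2\kappa)$ and $D_s=d_s(h,0)+d_s(-h,0)-2d_s(0,0)$. Since $c$ is convex, the average of the $D_s$ is at most $\kappa h^2$. Choose $s$ with $D_s\le\kappa h^2$.

Let $\theta=0$ and $y=e_s/2$. Mixing $(h,1)$ and $(-h,0)$ shows that $d_s^{**}$ has gap at least $(h-D_s)/2\ge1/(8\kappa)$. So $\Gamma[\phi_d]\ge1/(8\kappa n)$, while $\Gamma^{**}\le V/2=1/(8n^2)$.

(c) The covariance of $Z_s$ and $Z_t$ is at most $\min\{y_s,y_t\}$. Therefore

$$\Gamma^{**}\le\frac V2\le\frac{4^{-n}}{2n^2}\sum_{s,t}2^{-|s-t|}\le\frac{3\cdot4^{-n}}{2n}.$$

Non-negativity of $d_s$ and convexity of $c$ give $q_s\ge0$ and $\sum_sq_s\le n$. The second derivative of $d_s(\cdot,b)$ is at most $q_s+\frac14$. As in A.1, the gap of $d_s^{**}$ is at least

$$\frac{y_s(1-y_s)x_s^2}{2(q_s+1/4)}\ge\frac38\cdot\frac{4^{-n}}{q_s+1/4}.$$

By Jensen's inequality, the average of these numbers is at least $\frac3{10}4^{-n}$. ∎

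### A.4 Proof of Theorem 1

*Curvature.* For $s$ in a level, let $G_s(h)=\tau_s\chi(\|h\|_s)$ and $Q_s=a_sa_s^\top/\tau_s+I/n$. Then $\|h\|_s^2=h^\top Q_sh/\tau_s$. By (6),

$$I/n\preceq Q_s\preceq2I,\qquad\sum_{s\in S_j}Q_s\preceq2I.$$

The function $G_s$ is convex and continuously differentiable. It is twice differentiable wherever $\|h\|_s\notin\{1,2\}$. At a point of norm $r$, the Hessian of $\chi(\|\cdot\|)$ has eigenvalues $\chi''(r)$ and $\chi'(r)/r$. Hence $\nabla^2G_s(h)$ vanishes for $\|h\|_s<1$, is always at most $Q_s$, and is at most $Q_s/\|h\|_s$ for $\|h\|_s>2$.

Fix $h\ne0$ at which all these Hessians exist. The samples with $\|h\|_s>2n$ contribute at most $I$ to $\sum_s\nabla^2G_s(h)$. For the others, note that (6) gives

$$\frac{p_s\|h\|^2}{nT}\le\|h\|_s^2\le\frac{4np_s\|h\|^2}T.$$

So $1\le\|h\|_s\le2n$ implies

$$\frac T{4n\|h\|^2}\le p_s\le\frac{4n^3T}{\|h\|^2}.$$

This interval meets at most $4\log_2n+6$ levels, and each level contributes at most $2I$. Thus

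$$\sum_s\nabla^2G_s(h)\preceq(8\log_2n+13)I\preceq LI.$$

*Decomposition.* Since $g_s(h)=2L\,G_s(h/(2L))$, we get $\sum_s\nabla^2g_s\preceq I/2$. Every line contains only finitely many points at which one of the Hessians fails to exist, so $c$ is convex. The convex functions $c$ and $\omega_s$ vanish at the origin together with their gradients, so they are non-negative. The identity (2) is immediate from (7).

*Gap.* Let $\mathbb EH=0$ and $\mathbb EZ_s=y_s$. Bound the loss and the quadratic term of $d_s$ from below by their tangents at $\theta$. Since $g_s(0)=0$,

$$\mathbb E\,d_s(\theta,Z_s)-\mathbb E\,d_s(\theta+H,Z_s)\le n\,\mathbb E\big[Z_s\langle a_s,H\rangle-g_s(H)\big].$$

If $s$ is in no level, the right-hand side is zero. Otherwise, let $Z'$ be whichever of $Z_s$ and $1-Z_s$ has mean $p_s$. From $\chi(r)\ge r-\frac32$ we get $|\langle a_s,h\rangle|\le g_s(h)+3L\tau_s$. Using $\mathbb EH=0$ and $g_s\ge0$,

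$$\mathbb E\,Z_s\langle a_s,H\rangle\le\mathbb E\,Z'|\langle a_s,H\rangle|\le\mathbb E\,g_s(H)+3Lp_s\tau_s.$$

Hence $\Gamma[\phi_d](\theta,y)\le3LT\le192LV\le384\,\kappa L\,\Gamma^{**}(\theta,y)$.

*Complexity.* For both losses, the vectors (5) are rational, so Lemma 2 yields the weights in polynomial time. For $0<t<1$, the value $d_s^{**}(\vartheta,t)$ is the minimum of $(1-t)d_s(\vartheta^0,0)+t\,d_s(\vartheta^1,1)$ subject to $(1-t)\vartheta^0+t\vartheta^1=\vartheta$. This is a convex problem with an explicit smooth objective. The bound $d_s\ge\frac14\|\cdot\|^2$ confines its solution to a ball whose radius has polynomial bit length. The ellipsoid method therefore applies (Grötschel et al., 1988). ∎

### A.5 Proof of Theorem 2

Every random labeling with mean $y$ has $\mathbb EZZ^\top\in\mathcal M(y)$, so $V\le V^\circ$.

Conversely, let $M\in\mathcal M(y)$ and $\Sigma=M-yy^\top$. Each $\Sigma_{st}$ is the covariance of some pair of binary variables with means $y_s$ and $y_t$. Hence $|\Sigma_{st}|\le\min\{p_s,p_t\}$, and samples in no level contribute nothing. Put

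$$P_{ij}=\sum_{s\in S_i,\ t\in S_j}\langle a_s,a_t\rangle\Sigma_{st}.$$

By the Schur product theorem, $P\succeq0$, so $P_{ij}\le(P_{ii}+P_{jj})/2$. By (6), $P_{jj}\le\sum_{S_j}p_s\tau_s$. With $D=\lceil2\log_2n\rceil$, the terms with $|i-j|\le D$ thus sum to at most $(2D+1)T$.

If $s$ and $t$ lie in levels further apart, then $|\Sigma_{st}|\le\sqrt{p_sp_t}/n$. Since $\|a_s\|^2\le\tau_s$, these pairs contribute at most $\frac1n(\sum_s\sqrt{p_s\tau_s})^2\le T$. Altogether, $V^\circ\le(2D+2)T\le256\log_2(2n)V$.

For the logistic loss, $l_1(r)=l_0(r)-r$. Hence

$$\bar\phi-\tfrac12V^\circ=\tfrac12\Big\|\theta-\sum_sy_sa_s\Big\|^2+\frac Cn\sum_sl_0(\langle x_s,\theta\rangle)-\tfrac12\max_{M\in\mathcal M(y)}\sum_{s,t}\langle a_s,a_t\rangle M_{st}.$$

The maximum is concave in $y$, because the constraints are jointly convex in $(y,M)$. So the function is convex. It extends $\phi$ since $V^\circ=0$ at integral $y$. Lemma 1 gives the ratio. ∎

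### A.6 Proof of Lemma 4

*Construction.* Let $v$ be a uniformly random $k$-tuple of clauses. It has $3k$ positions, each holding a variable. For a set $U$ of positions, let $v[U]$ be the multiset of variables at these positions. Let $\nu$ be the distribution of $v[U]$ for uniformly random $v$ and $U$.

For a function $f$ on the support of $\nu$ and for $\beta\in\{0,1\}^{3k}$, let

$$\hat f_v(\beta)=\mathbb E_U\,f(v[U])\prod_{i\in U}(-1)^{\beta_i}.$$

Define $(F_vf)(\beta)=\hat f_v(\beta)$ if each clause of $v$ is satisfied by its three bits of $\beta$. Otherwise, set $(F_vf)(\beta)=0$. We first prove (i)–(iii) for the norm $\|\cdot\|_\nu$ of $L^2(\nu)$.

Property (i) follows from Parseval's identity. For (ii), let $z$ be a satisfying assignment. Let $f$ map a multiset to the product of $(-1)^{z_u}$ over its members $u$. Then $\|f\|_\nu=1$, and $F_vf$ is the basis vector indexed by the values of $z$ at the positions of $v$.

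*A game.* For (iii), consider the following two-player game. A referee draws a clause, one of its variables, and a subset of its other two variables, all uniformly. The first player sees the clause and answers with an assignment that satisfies it. The second player sees the variable and the subset and answers with a bit. They win if they agree on the variable.

The second player's answers for the empty subset define an assignment. For a no-instance, it violates the drawn clause with probability at least $\varepsilon$. In that case, the first player's answer differs from it in at least one variable. So the value of the game is at most $1-\varepsilon/12$.

The parallel repetition theorem (Raz, 1998) states that the probability of winning $k$ independent copies of a game of value less than 1 is at most $2^{-\gamma k}$. Here $\gamma>0$ depends only on a bound on the value and on the number of answers, hence only on $\varepsilon$. We may take $\gamma\le1$.

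*Decoding.* In the repeated game, let $v$ be the tuple of clauses, $P$ the set of positions of the $k$ drawn variables, and $U_0$ the set of positions of the drawn subsets. For $b\in\{0,1\}^P$, the second player can compute

$$\psi(b)=\mathbb E_{U_1\subseteq P}\,f(v[U_0\cup U_1])\prod_{i\in U_1}(-1)^{b_i}.$$

Given $v$ and $P$, the set $U_0\cup U_1$ is uniform. Hence $\mathbb E\|\psi\|^2=\|f\|_\nu^2$ and

$$\hat f_v(\beta)=\mathbb E_{U_0}\,\psi(\beta|_P)\prod_{i\in U_0}(-1)^{\beta_i}.$$

Let the first player answer with a satisfying $\beta$ that maximizes $|\hat f_v(\beta)|$. Let the second answer $b$ with probability $\psi(b)^2/\|\psi\|^2$, and arbitrarily if $\psi=0$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|F_vf\|_\infty\le\mathbb E|\psi(\beta|_P)|\le\big(\mathbb E\|\psi\|^2\big)^{1/2}\Pr[\text{win}]^{1/2}\le\delta\|f\|_\nu.$$

*Size.* Reordering the clauses of $v$ only permutes the entries of $F_vf$. So we may let $\mathcal V$ consist of the sorted tuples, with $\mu$ the distribution induced by sorting. Then $|\mathcal V|\le\binom{N+k}k$, and the support of $\nu$ has $m'\le8^k|\mathcal V|$ elements.

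Round each probability of $\nu$ up to an integer power of 4, obtaining $\nu'$. Use the values of $\sqrt{\nu'}f$ as Euclidean coordinates. The maps are then rational, and $\|f\|_\nu\le\|f\|\le2\|f\|_\nu$. ∎

### A.7 Proof of Lemma 5

*Copies.* We work with vectors $h=(h_u)_{u\in\mathbb F}$, where $h_u\in\mathbb R^{m'}$. Define $\alpha_v(h)\in\mathbb R^{\mathbb F\times\mathbb F}$ by $\alpha_v(h)(\beta,u)=(F_vh_u)(\beta)$. Then

$$\mathbb E_v\|\alpha_v(h)\|^2\le\|h\|^2,\qquad\text{and, for a no-instance,}\quad\mathbb E_v\|\alpha_v(h)\|_\infty\le\delta\|h\|.\tag{8}$$

The first bound follows from (i). For the second, let $f=\sum_u\xi_uh_u$ with independent uniform signs $\xi_u$. Since $h_u=\mathbb E_\xi\,\xi_uf$, we have $\|\alpha_v(h)\|_\infty\le\mathbb E_\xi\|F_vf\|_\infty$. Now apply (iii) and $\mathbb E_\xi\|f\|\le\|h\|$.

*Sparse sums.* A *seed* $\sigma$ consists of $\lambda_0,\lambda_1\in\mathbb F$, $\lambda_2\in\mathbb F\setminus\{0\}$, and a function $\epsilon_\sigma:\mathbb F\times\mathbb F\to\{\pm1\}$ from a family of four-wise independent uniform signs. One bit of a polynomial of degree at most three over the field with $|\mathbb F|^2$ elements gives such a family. So the set $\Omega$ of seeds has size at most $|\mathbb F|^{11}$.

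Let $\pi_\sigma(\beta,u)=\lambda_0+\lambda_1\beta+\lambda_2u$. For $D\subseteq\mathbb F$ with $|D|=q|\mathbb F|$, let

$$X_{\sigma,D}(\alpha)=\sum_{i:\ \pi_\sigma(i)\in D}\epsilon_\sigma(i)\,\alpha(i).$$

For a uniform seed, each index $i$ is mapped into $D$ with probability $q$. The images of two distinct indices are uniform either on all pairs or on all pairs of distinct elements. So both lie in $D$ with probability at most $q^2$. Consequently,

$$\mathbb E_\sigma X_{\sigma,D}(\alpha)^2=q\|\alpha\|^2,\qquad\mathbb E_\sigma X_{\sigma,D}(\alpha)^4\le q\|\alpha\|_\infty^2\|\alpha\|^2+3q^2\|\alpha\|^4.\tag{9}$$

*Instance.* For $j=1,\dots,J$, fix $D_j\subseteq\mathbb F$ with $|D_j|=4^{-j}|\mathbb F|$. The samples are the triples $s=(v,\sigma,j)$, with

$$y_s=\frac{4^{-j}}2,\qquad\langle a_s,h\rangle=\frac{4^j\mu(v)}{|\Omega|}\,X_{\sigma,D_j}(\alpha_v(h)).$$

*Yes-instances.* Take $f$ from (ii). Draw $u\in\mathbb F$ and a sign $\xi$ uniformly. Let $H$ equal $\xi f$ in block $u$ and zero elsewhere.

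With $i=(\beta(v),u)$, set $Z_{(v,\sigma,j)}=1$ iff $\pi_\sigma(i)\in D_j$ and $\xi\epsilon_\sigma(i)=1$. Since $\lambda_2\ne0$, we have $\mathbb EZ=y$. Moreover,

$$\mathbb E\langle W,H\rangle=\sum_s\mathbb E\,Z_s\langle a_s,H\rangle=J/2.$$

As $\|H\|\le2$, it follows that $V\ge J^2/16$.

*No-instances.* Assume $V>0$. Let $Z$ attain $V$, and let $H=W/\sqrt V$. Independently, draw $v\sim\mu$ and a uniform seed $\sigma$. Write $\alpha=\alpha_v(H)$ and $X_j=X_{\sigma,D_j}(\alpha)$. Then $\alpha$ is independent of $\sigma$. By (8), $\mathbb E\|\alpha\|^2\le1$ and $\mathbb E\|\alpha\|_\infty\le\delta\le4^{-J}$.

Let $t=J^{-1/2}$. For $z\in\{0,1\}$, we have $zx\le tz+(x-t)_+$. Hence

$$\sqrt V=\sum_j4^j\,\mathbb E\,Z_{(v,\sigma,j)}X_j\le\frac{\sqrt J}2+\mathbb E\sum_jB_j,\qquad\text{where }B_j=4^j\,\mathbb E_\sigma(X_j-t)_+.$$

By (9), $B_j\le2^j\|\alpha\|$. The event $\|\alpha\|_\infty>1/J$ has probability at most $J\delta$. By the Cauchy–Schwarz inequality, it contributes at most $2^{J+1}\sqrt{J\delta}\le2\sqrt J$ to $\mathbb E\sum_jB_j$.

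Outside this event, we also use $(x-t)_+\le x^4/(3t^3)$ and the fourth moment in (9). For $\alpha\ne0$ and $w_j=2^jt/\|\alpha\|$, this gives

$$B_j\le\frac{\|\alpha\|^2}{J^2t^3}+\min\Big\{2^j\|\alpha\|,\ \frac{\|\alpha\|^4}{4^jt^3}\Big\}=\sqrt J\,\|\alpha\|^2\Big(\frac1J+\min\{w_j,w_j^{-2}\}\Big).$$

The $w_j$ form a geometric sequence with quotient 2, so $\sum_j\min\{w_j,w_j^{-2}\}\le2+\frac43<4$. Thus $\sum_jB_j\le5\sqrt J\|\alpha\|^2$ outside the event. In total, $\sqrt V\le(\frac12+2+5)\sqrt J\le8\sqrt J$. ∎

### A.8 Proofs of Theorem 3 and Corollary 1

Let the features be a common rational multiple of the vectors of Lemma 5, with $\|x_s\|\le1$. At $\theta=0$, the vectors (5) are again a common multiple of these vectors, because $(l_0'-l_1')(0)$ is 1 or 4. Also $\kappa\le3$. By Lemmas 1 and 5, any ratio below $J/3072=\Omega(k)$ separates yes-instances from no-instances. A polynomial-time algorithm with such a ratio thus decides Gap-3SAT in time $R^{O(1)}$.

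For (a), take $k$ to be a large constant.

For (b), take $k=\lceil(\log N)^{2/\zeta}\rceil$. Then $R$ is quasi-polynomial in $N$, and $\log n=O(k^{1+\zeta/2})$. Hence $(\log n)^{1-\zeta}=o(k)$.

For (c), take $k=\lceil\zeta N\rceil$ with a constant $\zeta\in(0,1)$. Then $\log R=O(\zeta\log(2/\zeta)N)$, so a ratio $o(\log n)$ is $o(k)$. Since $\zeta$ can be arbitrarily small, this contradicts Gap-ETH.

The same choice gives the lower bound of Corollary 1. The upper bound follows from Theorem 2. ∎

### A.9 Proof of Theorem 4

(a) It is NP-hard to decide whether a graph on $r$ vertices has a cut with more than $K$ edges (Garey et al., 1976). Give its edges weight 1. Add two vertices, joined to every old vertex with weight $-r$ and to each other with weight $r^2-K$. A cut that separates the new vertices has weight equal to its number of old edges minus $K$. Every other cut has weight at most 0. So it is NP-hard to decide whether a graph on $\{1,\dots,N\}$ with integer weights $w_{ij}$ has a cut of positive weight.

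Given such a graph, use coordinates $0,\dots,N$, and let $C=1$ and $\theta=e_0$. For each $w_{ij}>0$, create a sample with feature $w_{ij}(e_i-e_j)$ and $y_s=\frac12$. For each $w_{ij}<0$, create two samples with features $e_0\pm w_{ij}(e_i-e_j)$ and $y_s=1$.

Move $\theta$ to $\theta+h$. The loss of a sample of the first kind falls by at most $w_{ij}|h_i-h_j|$. The total loss of a pair of the second kind changes from 0 to at least $|w_{ij}||h_i-h_j|-h_0$. Since $\mathbb EH=0$,

$$\bar\phi(\theta,y)-\mathbb E\phi(\theta+H,Z)\le\frac1n\,\mathbb E\sum_{i<j}w_{ij}|H_i-H_j|.$$

The sum is the integral over $t$ of the weight of the cut defined by $\{i\mid H_i>t\}$. If no cut is positive, then $\Gamma^{**}=0$.

Now let $U$ define a positive cut, and let $t=1/(nN\max|w_{ij}|)$. Take $H=\pm t\mathbf 1_U$ with a uniform sign. Label each sample of the first kind by the sign of $\langle x_s,H\rangle$, or uniformly at random if this is zero. Then $\Gamma^{**}\ge t/n-t^2N/2\ge t/(2n)$.

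(b) We use the notation of A.7. Let $A=\mathcal V\times\Omega$, $B=\mathbb F\times\{\pm1\}$ and $y_s=1/|B|$. For $s=((v,\sigma),(b,\pm1))$, let

$$\langle a_s,h\rangle=\pm\frac{\mu(v)}{|\Omega|}X_{\sigma,\{b\}}(\alpha_v(h)).$$

For a yes-instance, take $H$ and $i$ as in A.7, and map $(v,\sigma)$ to $(\pi_\sigma(i),\xi\epsilon_\sigma(i))$. This image is uniform on $B$, and $\mathbb E\langle W,H\rangle=1$. So $V\ge1/4$.

For a no-instance, take $H=W/\sqrt V$ for an optimal $Z$. Bound the maximum over $b$ by the $\ell_4$ norm, and use (8) and (9):

$$\sqrt V\le\mathbb E\max_b|X_{\sigma,\{b\}}(\alpha)|\le\mathbb E\Big(\|\alpha\|_\infty^2\|\alpha\|^2+\frac{3\|\alpha\|^4}{8^k}\Big)^{1/4}\le\sqrt\delta+\Big(\frac3{8^k}\Big)^{1/4}.$$

The two cases differ by a factor $2^{\Omega(k)}$. For $k=\lceil\zeta N\rceil$, a ratio $n^{o(1)}$ is $2^{o(k)}$. We conclude as in A.8. ∎

## References

- S. Aaronson, R. Impagliazzo and D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
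- J. Altschuler and E. Boix-Adserà. Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.*, 2022.
- K. Anstreicher. Semidefinite programming versus the reformulation-linearization technique for nonconvex quadratically constrained quadratic programming. *J. Global Optim.*, 2009.
- S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
- N. Boland, S. Dey, T. Kalinowski, M. Molinaro and F. Rigterink. Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. *Math. Program.*, 2017. arXiv:1507.08703.
- J. Briët, O. Regev and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory Comput.*, 2017. arXiv:1412.4413.
- M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. *FOCS*, 2004.
- T. De Bie and N. Cristianini. Semi-supervised learning using semi-definite programming. In *Semi-Supervised Learning*, MIT Press, 2006.
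- I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.
- A. Frangioni and C. Gentile. SDP diagonalizations and perspective cuts for a class of nonseparable MIQP. *Oper. Res. Lett.*, 2007.
- M. Garey, D. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.*, 1976.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- V. Guruswami, P. Raghavendra, R. Saket and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *SODA*, 2012.
- J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.
- A. Joulin and F. Bach. A convex relaxation for weakly supervised classifiers. *ICML*, 2012.
- Y.-F. Li, I. Tsang, J. Kwok and Z.-H. Zhou. Tighter and convex maximum margin clustering. *AISTATS*, 2009.
- J. Luedtke, M. Namazifar and J. Linderoth. Some results on the strength of relaxations of multilinear functions. *Math. Program.*, 2012.
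- P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
- Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 1998.
- V. Piccialli, J. Schwiddessen and A. Sudoso. Optimization meets machine learning: an exact algorithm for semi-supervised support vector machines. *Math. Program.*, 2024.
- R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- I. Shcherbatyi and B. Andres. Convexification of learning from constraints. *GCPR*, 2016. doi:10.1007/978-3-319-45886-1_7.
- X. Zheng, X. Sun and D. Li. Improving the performance of MIQP solvers for quadratic programs with cardinality and minimum threshold constraints: a semidefinite program approach. *INFORMS J. Comput.*, 2014.
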